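# The Price of Sample Reuse in Hierarchical Variational Inference Is Euler's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical variational distributions are expressive, but their density has to be estimated. In a multisample evidence bound each of $M$ outer samples needs $K$ inner samples for this purpose, and it is common to save work by giving all of them the same $K$. Sobolev and Vetrov observed, on one model, that this hardly changes the bound. We ask how much it can change the bound in general. We prove that for every model and every $M$ reuse costs at most $1+\frac12+\dots+\frac1K-\log(K+1)$ nats, and that this constant is optimal for every $K$. It increases to Euler's constant $\gamma\approx0.577$. No assumption on the dimension or on the variance of the weights is needed, and the same constant covers every way of correlating the inner samples of different outer samples. We also show that a stock of $\Theta(K/\epsilon)$ reusable samples is necessary and sufficient to bring the worst-case cost down to $\epsilon$. In contrast, reusing the samples of a hierarchical prior can be arbitrarily costly.

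## 1 Introduction

The quality of Variational Inference depends on the family of approximate posteriors. A convenient way to enlarge this family is to mix simple distributions over an auxiliary variable, $q(z\mid x)=\int q(z\mid\psi,x)\,q(\psi\mid x)\,d\psi$ (Ranganath et al., 2016). The resulting density is intractable. One still obtains a valid bound by estimating it from $K$ fresh values of $\psi$ together with the value that generated $z$ (Yin and Zhou, 2018; Molchanov et al., 2019; Sobolev and Vetrov, 2019).

Placing this estimate inside the $M$-sample bound of Burda et al. (2016) takes $M(K+1)$ samples of $\psi$. If the fresh samples are reused, $M+K$ suffice. For $M=5000$ and $K=100$ this removes about 99% of the samples, and it makes the errors of the $M$ density estimates dependent, so that they need not average out. Nevertheless, Sobolev and Vetrov (2019, Section 6.3) were surprised to find the two bounds nearly equal on a trained autoencoder, and concluded that reuse is harmless.

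In this paper we ask whether this is a property of their model or of the estimator: *what is the most that sample reuse can cost?* We determine the worst case exactly. Reuse never tightens the bound, and it can destroy both consistency in $M$ and monotonicity in $K$. However, it always costs less than $\gamma$ nats, even when the bound itself is arbitrarily loose.

## 2 Background

We fix an observation $x$ with $0<p(x)<\infty$ and omit it from the variational distributions. Let $\tau(\psi\mid z)$ be an auxiliary density that is positive wherever $q(\psi\mid z)$ is. Sobolev and Vetrov (2019) proved the upper bound

$$
\log q(z)\le\mathcal U_K=\mathbb E_{q(\psi_0\mid z)}\,\mathbb E_{\tau(\psi_{1:K}\mid z)}\log\frac1{K+1}\sum_{k=0}^K\frac{q(z,\psi_k)}{\tau(\psi_k\mid z)}
$$

and derived from it the Doubly Importance Weighted Hierarchical Variational Inference (DIWHVI) bound

$$
\log p(x)\ge\mathcal B=\mathbb E\log\hat Z,\qquad
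\hat Z=\frac1M\sum_{m=1}^M\frac{p(x,z_m)}{\frac1{K+1}\sum_{k=0}^K\frac{q(z_m,\psi_{m,k})}{\tau(\psi_{m,k}\mid z_m)}}. \tag{1}
$$

Here the pairs $(z_m,\psi_{m,0})$ are i.i.d. from $q(z,\psi)$. Semi-Implicit Variational Inference (SIVI) is the case $\tau(\psi\mid z)=q(\psi)$. Our only further assumption is that (1) is finite for $M=1$. Since $\hat Z$ dominates its first summand and $\mathbb E\hat Z\le p(x)$, this makes $\log\hat Z$ integrable for all $M$.

A **scheme** is any way of drawing the inner samples $\psi_{m,k}$, $k\ge1$, such that, conditionally on $z_{1:M}$:

1. each row $\psi_{m,1:K}$ is i.i.d. from $\tau(\psi\mid z_m)$;
2. the array of inner samples is independent of $\psi_{1:M,0}$.

The dependence between rows is arbitrary. To describe reuse, let $g(\varepsilon,z)\sim\tau(\psi\mid z)$ for a noise variable $\varepsilon$, and call an i.i.d. tuple $\boldsymbol\varepsilon=\varepsilon_{1:K}$ a **pool**. An outer sample that uses this pool takes $\psi_{m,k}=g(\varepsilon_k,z_m)$.

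We write $\mathcal B^{\rm ind}_{M,K}$ for (1) when each $m$ has its own independent pool, and $\mathcal B^{\rm sh}_{M,K}$ when all share one. The former is DIWHVI. For SIVI, where $g(\varepsilon,z)=\varepsilon$, the two are the "SIVI-like" and "SIVI Equicomp" bounds compared by Sobolev and Vetrov, and the latter is the importance weighted objective of Yin and Zhou (2018). For a $\tau$ that depends on $z$, sharing a pool means using common random numbers.

### 2.1 Reuse Insights

Put $w_z(\psi)=q(\psi\mid z)/\tau(\psi\mid z)$ and $r(z)=(K+1)\,p(x,z)/(Mq(z))$. Then

$$
\hat Z=\sum_{m=1}^M X_m,\qquad X_m=\frac{r(z_m)}{W_m+S_m},\qquad W_m=w_{z_m}(\psi_{m,0}),\qquad S_m=\sum_{k=1}^K w_{z_m}(\psi_{m,k}). \tag{2}
$$

For a fixed $z$ we write $W,S$ for generic copies of these variables. Reuse correlates the sums $S_m$, but each summand keeps its own $W_m$. Averaging over $W$ leaves the function

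$$
\eta_z(s)=\mathbb E\frac1{W+s}.
$$

We normalize it and record its Jensen gap:

$$
h_z(s)=\frac{\eta_z(s)}{\mathbb E\,\eta_z(S)},\qquad J(z)=-\mathbb E\log h_z(S). \tag{3}
$$

Because $\psi_0$ is an exact sample from $q(\psi\mid z)$, we have $\eta_z(s)=\mathbb E_\tau[w_z/(w_z+s)]$. This is the probability that one more sample from $\tau$ would be selected, in proportion to its weight, against a pool of total weight $s$. It therefore behaves like a rank. However heavy-tailed the weights are, $h_z(S)$ fluctuates no more than the normalized minimum of $K$ uniform variables (Lemma A.3).

This observation alone does not settle the question. For finite $M$ the sum (2) can be far from its conditional mean, and the samples that determine $\mathbb E\log\hat Z$ can be unrelated to those that determine $\mathbb E\hat Z$.

## 3 The Price of Sample Reuse

Let

$$
c_K=\sum_{k=1}^K\frac1k-\log(K+1).
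$$

This sequence increases strictly to $\gamma$, with $c_0=0$, $c_1\approx0.307$, $c_5\approx0.492$ and $c_{100}\approx0.572$.

**Theorem 1 (Price of sample reuse).** *For $M,K\ge1$ the following holds.*

1. *For any $p,q,\tau$, the values $\mathcal B,\mathcal B'$ of (1) under any two schemes satisfy $|\mathcal B-\mathcal B'|\le c_K$.*
2. *For any $p,q,\tau$,*
$$0\le\mathcal B^{\rm ind}_{M,K}-\mathcal B^{\rm sh}_{M,K}\le c_K<\gamma.$$
3. *For each $K$, the supremum of $\mathcal B^{\rm ind}_{M,K}-\mathcal B^{\rm sh}_{M,K}$ over models and over $M$ equals $c_K$. This remains true for SIVI with an exact approximate posterior, $q(z)=p(z\mid x)$.*

*Proof.* See Theorem A.1 for the upper bounds, Theorem B.1 for the sign, and Theorem C.1 for optimality. ∎

The proof represents $\mathbb E\log\hat Z$ through a race between $M$ exponential clocks with rates $X_m$. We compare it with a reference race in which the cumulative hazard of each clock is averaged over $S_m$. The reference race does not depend on the scheme, and it is stochastically faster than the actual one. Its winner is also independent of the inner samples, so we can bound the actual finishing time by following this one clock. The main step (Lemma A.2) shows that the expected logarithmic delay of a clock is at most $J(z)$ at *every* quantile. This is what removes the dependence on $M$.

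### 3.1 Role of the auxiliary distribution

The proof gives the finer estimate $|\mathcal B-\mathcal B'|\le\mathbb E\max_mJ(z_m)$, where

$$
J(z)\le\min\{c_K,\ \mathcal U_K-\log q(z)\}. \tag{4}
$$

Thus reuse is nearly free when $\mathcal U_K$ is uniformly tight. As $\tau$ deteriorates, the gap of $\mathcal U_K$ grows without limit, while the price of reuse stays below $c_K$.

## 4 Extensions

### 4.1 Several pools and sample complexity

Half a nat can matter when models are compared. The price can be reduced by storing more samples, and the number required does not depend on $M$ or on the model.

**Theorem 2 (Partial reuse).** *Let $K\ge1$.*

1. *Split the outer samples into fixed groups of size at most $\beta M$, and give each group its own independent pool. For any $p,q,\tau$ the resulting bound satisfies*
$$0\le\mathcal B^{\rm ind}_{M,K}-\mathcal B\le6\beta.$$
2. *For every $N\ge K$ there is a SIVI model with $\lim_M\mathcal B^{\rm ind}_{M,K}=\log p(x)$ and the following property. Draw $N$ i.i.d. inner samples and assign to each $m$ any fixed $K$ of them. For every $M$ and every assignment,*
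$$\mathcal B\le\log p(x)-\frac{K}{13N}.$$

*Proof.* See Theorems B.1 and C.1. ∎

With $B\le M$ groups of nearly equal size one may take $\beta=2/B$, and with more than $M$ pools no reuse is needed. Hence $K\lceil12/\epsilon\rceil$ stored samples guarantee a loss of at most $\epsilon$ for all models and all $M$. No fixed assignment of fewer than $K/(13\epsilon)$ samples does so.

This count concerns samples of $\psi$, and in SIVI also the network passes that produce $q(z\mid\psi)$. The number of density evaluations is still $M(K+1)$.

### 4.2 Hierarchical priors

DIWHVI also allows a hierarchical prior, estimated from $L$ samples $\zeta$ in each numerator. Suppose these are drawn in the same way under both schemes, independently of all $\psi$ given $z_{1:M}$. Then part 1 of Theorem 1 is unchanged, since its proof conditions on the numerators.

Reusing the $\zeta$ themselves, however, has unbounded cost for every $L$, already at $M=2$. Let $z,\zeta\in\{0,1\}$, with $\zeta$ uniform and sampled from its prior. Take

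$$
p(z=1\mid\zeta=1)=1,\qquad p(z=1\mid\zeta=0)=\delta,\qquad p(x\mid z)=z,
$$

and let $q$ be the point mass at $z=1$. Then $\hat Z$ is an average of i.i.d. values in $\{\delta,1\}$, of which there are $L$ with reuse and $2L$ without. The two bounds differ by $(2^{-L}-2^{-2L})\log(1/\delta)+O_L(1)$, which tends to infinity as $\delta\to0$.

So Theorem 1 is not a general fact about correlated importance weights. It relies on the exact sample $\psi_{m,0}$ in each denominator.

## 5 Related Work

The bound with shared samples goes back to Yin and Zhou (2018). Sobolev and Vetrov (2019) introduced the auxiliary distribution into the multisample estimate and made the empirical comparison that motivates this paper. The same estimate appears in recursive auxiliary-variable inference (Lew et al., 2022) and in bounds on mutual information (Brekelmans et al., 2022). We know of no earlier model-independent bound on the effect of reuse.

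Dependence between importance weights has mostly been studied as a way of tightening a bound (Huang et al., 2019; Domke and Sheldon, 2019). The closest theoretical work is that of Mattei and Frellsen (2022), who show through the supermodular order that more positively dependent weights give looser bounds. The sign in part 2 of Theorem 1 is an instance of this principle. Such comparisons do not bound the size of the effect, and Section 4.2 shows that no bound exists for general weights. Quantitative analyses of importance weighted and nested estimators (Domke and Sheldon, 2018; Rainforth et al., 2018) depend on moments of the weights, which can be infinite or exponential in the dimension.

Three of our tools are standard. The exponential race is the device behind the Gumbel trick (Maddison et al., 2014; Balog et al., 2017). Lemma A.4 is a form of the cut criterion for the convex order (Karlin and Novikoff, 1963). The integral representation of the logarithm in Appendix B is classical; see Merhav and Sason (2020) for other applications.

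## 6 Toy Example

We report no numerical experiments, and instead solve a model that approaches the worst case. Let $\psi$ be uniform on $(0,1)$, let $\tau(\psi\mid z)=q(\psi)$, and for $0<\delta<1$ set

$$
q(z\mid\psi)=\frac{1-\delta^{1+\psi}}{\delta}\,\mathbf 1\{\psi<z<\psi+\delta\}+\frac{\delta^{1+\psi}}2,\quad z\in(0,2),\qquad p(x,z)=p(x)\,q(z). \tag{5}
$$

Each component is a narrow peak on a low background, and the approximate posterior is exact. Away from the peaks, the component with the smallest $\psi$ dominates, whatever the value of $z$. One small $\psi_k$ in a shared pool therefore affects the whole estimate.

Theorem C.1 shows that for small $\delta$ and then large $M$,

$$
\mathcal B^{\rm ind}_{M,K}\approx\log p(x),\qquad\mathcal B^{\rm sh}_{M,K}\approx\log p(x)-c_K,
$$

to any prescribed accuracy. This has two consequences. First, the shared bound need not converge to $\log p(x)$ as $M\to\infty$ with $K$ fixed. Second, since $c_K$ is strictly increasing, for every $K$ there are $\delta$ and $M$ with

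$$
\mathcal B^{\rm sh}_{M,0}>\mathcal B^{\rm sh}_{M,1}>\dots>\mathcal B^{\rm sh}_{M,K}.
$$

Each additional inner sample then makes the bound worse. Molchanov et al. (2019, Appendix B) state that their importance weighted objective is non-decreasing in the number of inner samples. The example shows that such a statement cannot hold in general when these samples are shared.

## 7 Conclusion

We determined the worst-case price of sample reuse in multisample hierarchical bounds. It equals $c_K<\gamma$, and with a stock of $N$ samples it has order $K/N$. The observation of Sobolev and Vetrov therefore holds for every model up to $0.58$ nats, although reuse is not free and the guarantee does not extend to the samples of a hierarchical prior.

We have not determined the optimal constants in Theorem 2. Our results also do not cover the variant in which $\psi_{m,0}$ enters the denominators of other outer samples.

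## A Proofs

Throughout the appendices $n=K+1$, the variables $\xi,\xi_0,\xi_1,\dots$ are standard exponentials independent of each other and of everything else, and $V$ is the minimum of $K$ independent uniform variables on $(0,1)$. Since $V\sim\mathrm{Beta}(1,K)$,

$$
\mathbb E[nV]=1,\qquad-\mathbb E\log(nV)=c_K.
$$

For positive integrable variables, $A\preceq B$ means that $\mathbb E\varphi(A)\le\mathbb E\varphi(B)$ for every convex $\varphi$ on $(0,\infty)$.

Fix $z$, and drop it from the notation. For $t,s\ge0$ define

$$
\Phi(t,s)=-\log\mathbb E\exp\Big(-\frac{tr}{W+s}\Big),\qquad\bar\Phi(t)=\mathbb E\,\Phi(t,S).
$$

We have $0<W<\infty$ a.s. and $\mathbb E[1/W]\le1$, so Jensen's inequality gives $\Phi(t,s)\le tr$. Both $\Phi(\cdot,s)$ and $\bar\Phi$ are concave increasing bijections of $[0,\infty)$, and $\Phi(\cdot,s)$ is smooth on $(0,\infty)$. Denote their inverses by $a(\cdot,s)$ and $\bar a$.

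**Theorem A.1.** *For any two schemes, $|\mathcal B-\mathcal B'|\le\mathbb E\max_mJ(z_m)\le c_K$.*

*Proof.* Condition on $z_{1:M}$, and let the index $m$ refer to the objects above at $z=z_m$. Under every scheme the $W_m$ are independent of each other and of $S_{1:M}$. Let $T=\min_m\xi_m/X_m$. Given $X_{1:M}$, this variable is exponential with rate $\hat Z$. Hence $\log T$ is integrable and

$$
\mathbb E\log\hat Z=-\gamma-\mathbb E\log T. \tag{6}
$$

Moreover, $\mathbb P(T>t\mid S_{1:M})=\exp(-\sum_m\Phi_m(t,S_m))$, so $T$ has the same law as

$$
T'=\min_m a_m(\xi_m,S_m).
$$

Define the reference time $\bar T=\min_m\bar a_m(\xi_m)$, which does not depend on the scheme. By Jensen's inequality,

$$
\mathbb P(T>t)=\mathbb E\,e^{-\sum_m\Phi_m(t,S_m)}\ge e^{-\sum_m\bar\Phi_m(t)}=\mathbb P(\bar T>t).
$$

Together with $\mathbb P(\bar T\le t)\le t\sum_mr(z_m)$, this shows that $\log\bar T$ is integrable and that $\mathbb E\log\bar T\le\mathbb E\log T$.

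For the other direction, let $j$ be the index attaining the minimum in $\bar T$. It is a function of $\xi_{1:M}$, which is independent of $S_{1:M}$. Since $T'\le a_j(\xi_j,S_j)$, Lemma A.2 gives

$$
\mathbb E[\log T'\mid\xi_{1:M}]\le\log\bar a_j(\xi_j)+J(z_j)\le\log\bar T+\max_mJ(z_m).
$$

Thus under every scheme $\mathbb E\log T$ lies in the same interval of length $\max_mJ(z_m)$. Apply (6), average over $z_{1:M}$, and use $J\le c_K$ from Lemma A.3. ∎

**Lemma A.2 (Delay of one clock).** *For every $\ell>0$,*
$$\mathbb E\log a(\ell,S)\le\log\bar a(\ell)+J.$$

*Proof.* Write $a(s)=a(\ell,s)$ and $y(s)=\bar a(\ell)/a(s)$. We will show that $y(S)/\mathbb Ey(S)\preceq h(S)$ and that $\mathbb Ey(S)\ge1$. These imply

$$
\mathbb E\log y(S)\ge\log\mathbb Ey(S)+\mathbb E\log h(S)\ge-J,
$$

which is the claim. Let $0\le s<s'$.

1. The function $\Phi$ decreases in its second argument. So $a$ is nondecreasing, and $y$ is nonincreasing and bounded by $y(0)<\infty$.

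   Both $1/(W+s')$ and $(W+s')/(W+s)$ decrease in $W$. Lemma A.4 therefore gives
   $$\frac1{(W+s')h(s')}\preceq\frac1{(W+s)h(s)},$$
   and applying the convex function $u\mapsto e^{-tru}$ yields
   $$\Phi\big(t/h(s'),s'\big)\ge\Phi\big(t/h(s),s\big). \tag{7}$$
   At $t=a(s)h(s)$ the right side equals $\ell$, so $a(s')h(s')\le a(s)h(s)$. Hence $y$ and $h/y$ are both nonincreasing, and Lemma A.4 gives $y(S)/\mathbb Ey(S)\preceq h(S)$.

2. Let $R_s=a(s)r/(W+s)$, so that $\mathbb Ee^{-R_s}=e^{-\ell}$ for every $s$. Consider the slope
   $$\sigma(s)=t\,\partial_t\Phi(t,s)\big|_{t=a(s)}=e^{\ell}\,\mathbb E\big[R_se^{-R_s}\big].$$
   By concavity, $0<\sigma(s)\le\ell$. We claim that $\sigma$ is nondecreasing.

   The variables $A=e^{-R_{s'}}$ and $B=e^{-R_s}$ have equal means. The ratio $R_s/R_{s'}$ decreases in $W$, so the values of $W$ for which $B<A$ lie below those for which $B>A$. Since $A$ increases in $W$, Lemma A.4 gives $A\preceq B$. Applying the concave function $-u\log u$ gives $\sigma(s')\ge\sigma(s)$.

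3. Bound the concave function $\Phi(\cdot,s)$ by its tangent at $a(s)$:
   $$\Phi(\bar a(\ell),s)\le\ell+\sigma(s)\,(y(s)-1).$$
   At $s=S$ the left side has expectation $\ell$. Since $\sigma$ is nondecreasing and $y$ is nonincreasing, Chebyshev's association inequality gives
   $$0\le\mathbb E[\sigma(S)(y(S)-1)]\le\mathbb E\sigma(S)\,\big(\mathbb Ey(S)-1\big).$$
   Therefore $\mathbb Ey(S)\ge1$. ∎

**Lemma A.3 (Comparison with a uniform minimum).** *We have $h(S)\preceq nV\preceq\xi$, and (4) holds.*

*Proof.* Let $w_0,\dots,w_K$ be the weights of independent samples from $\tau$, and let $S=w_1+\dots+w_K$. A change of measure gives $\eta(s)=\mathbb E[w_0/(w_0+s)]$, with $0/0=0$.

Put $T_k=\xi_k/w_k\in(0,\infty]$ and $F(t)=\mathbb P(T_0<t)$. Given $w_{0:K}$, the event $T_0<\min_{k\ge1}T_k$ has probability $w_0/(w_0+S)$. Computing its probability given only $w_{1:K}$ in two ways, we obtain

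$$
\eta(S)=\mathbb E\Big[\min_{k\ge1}F(T_k)\ \Big|\ w_{1:K}\Big].
$$

The law of $T_k$ has no finite atoms. So $F(T_k)$ is distributed as the minimum of a uniform variable and $\pi=\mathbb P(w_0>0)$, and the minimum in the display is distributed as $\min(V,\pi)$. Conditional Jensen's inequality and Lemma A.4 give

$$
h(S)\preceq\frac{\min(V,\pi)}{\mathbb E\min(V,\pi)}\preceq nV.
$$

Next, $V$ has the law of $1-e^{-\xi/K}$. Both this function and $\xi/(1-e^{-\xi/K})$ increase in $\xi$, so Lemma A.4 gives $nV\preceq\xi$.

Applying $-\log$ to $h(S)\preceq nV$ gives $J\le c_K$. Finally, $\mathbb E\eta(S)\le\mathbb EV=1/n$ and $-\log\eta(s)\le\mathbb E\log(W+s)$, so

$$
J\le\mathbb E\log\frac{W+S}{n}=\mathcal U_K-\log q(z).\qquad∎
$$

**Lemma A.4 (Cut criterion, following Karlin and Novikoff, 1963).** *Let $A,B>0$ have equal finite means. If every value of $A$ on $\{B<A\}$ is at most every value of $A$ on $\{B>A\}$, then $A\preceq B$.*

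*In particular, let $A,B$ be positive integrable functions of one real random variable, with arbitrary means. If $A$ and $B/A$ are monotone in the same direction, then $A/\mathbb EA\preceq B/\mathbb EB$.*

*Proof.* If either event is null, then $A=B$ a.s. Otherwise choose $c>0$ separating the two sets of values. For convex $\varphi$ with right derivative $\varphi'$,

$$
\varphi(B)\ge\varphi(A)+\varphi'(A)(B-A)\ge\varphi(A)+\varphi'(c)(B-A).
$$

Take expectations. The second statement is the first one applied to the normalized variables. ∎

## B Several Pools

Let $\mu=\mathbb E\min(\xi,1)=1-1/e$. Lemma A.4 gives $\min(\xi,1)\preceq\mu\xi$, and so

$$
\mathbb E\,e^{-c\min(\xi,1)}\le\frac1{1+\mu c}\qquad(c\ge0). \tag{8}
$$

**Theorem B.1.** *Suppose groups of sizes $m_b\le\beta M$, with $\sum_bm_b=M$, use independent pools. Then $0\le\mathcal B^{\rm ind}_{M,K}-\mathcal B\le6\beta$.*

*Proof.* Let $S_z(\boldsymbol\varepsilon)=\sum_kw_z(g(\varepsilon_k,z))$, and define

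$$
d_z(t,s)=1-e^{-\Phi_z(t,s)},\qquad D_{\boldsymbol\varepsilon}(t)=\mathbb E_{q(z)}\,d_z\big(t,S_z(\boldsymbol\varepsilon)\big).
$$

**Step 1: Laplace transforms and the sign.** Given its pool, the summands of a group are i.i.d. The Laplace transforms of their sum with and without reuse are therefore

$$
P_b(t)=\mathbb E(1-D_{\boldsymbol\varepsilon}(t))^{m_b},\qquad Q_b(t)=(1-\mathbb ED_{\boldsymbol\varepsilon}(t))^{m_b}.
$$

On $[0,1]$ the second derivative of $(1-u)^{m}$ lies in $[0,m^2]$. Hence

$$
0\le P_b(t)-Q_b(t)\le\tfrac12m_b^2\operatorname{Var}D_{\boldsymbol\varepsilon}(t). \tag{9}
$$

We use $\log u=\int_0^\infty(e^{-t}-e^{-tu})\,dt/t$. Fubini's theorem applies because $\log\hat Z$ is integrable, and gives

$$
\mathcal B^{\rm ind}_{M,K}-\mathcal B=\int_0^\infty\Big(\prod_bP_b(t)-\prod_bQ_b(t)\Big)\frac{dt}t\ \ge\ 0. \tag{10}
$$

If $\beta\ge1/10$, then $6\beta>\gamma$ and Theorem A.1 finishes the proof. Assume from now on that $\beta<1/10$.

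**Step 2: A reference pool.** The function $h_z$ is continuous and strictly decreasing, tends to $0$, and has $h_z(0)\ge1$. Let $s_z$ solve $h_z(s_z)=1$, and put

$$
f_z(t)=d_z(t,s_z),\qquad\bar f(t)=\mathbb E_{q(z)}f_z(t).
$$

These functions are continuous, concave and increasing, and they vanish at $0$. By (7) and the monotonicity of $\Phi$ in $s$,

$$
d_z(t,s)\ \text{ lies between }\ f_z(t)\ \text{ and }\ f_z(t\,h_z(s)). \tag{11}
$$

In particular, $d_z(t,s)\ge f_z(t)\min(h_z(s),1)$. Write $H_z=h_z(S_z(\boldsymbol\varepsilon))$. Jensen's inequality for the probability density $q(z)f_z(t)/\bar f(t)$ gives

$$
P_b(t)\le\mathbb E\,e^{-m_bD_{\boldsymbol\varepsilon}(t)}\le\sup_z\mathbb E\,e^{-m_b\bar f(t)\min(H_z,1)}\le\frac1{1+\mu m_b\bar f(t)}. \tag{12}
$$

The last inequality uses the convexity of $u\mapsto e^{-c\min(u,1)}$, the relation $H_z\preceq\xi$, and (8).

**Step 3: An integrated variance bound.** Fix $t_0>0$ and let $\|v\|^2=\int_0^{t_0}v(t)^2\,dt/t$. For $f=f_z$, put $\dot f(t)=tf'(t)$. Concavity gives $0\le\dot f\le f$, and so for $\lambda>0$

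$$
\|\dot f(\lambda\,\cdot)\|^2\le\int_0^{\lambda t_0}f(t)f'(t)\,dt=\tfrac12f(\lambda t_0)^2\le\tfrac12\max(\lambda,1)^2f(t_0)^2.
$$

Since $f(ut)-f(t)=\int_1^u\dot f(\lambda t)\,d\lambda/\lambda$, Minkowski's inequality yields

$$
\|f(u\,\cdot)-f\|^2\le\tfrac12G(u)f(t_0)^2,\qquad G(u)=\begin{cases}\log^2u,&u\le1,\\(u-1)^2,&u\ge1.\end{cases}
$$

The function $G$ is convex. Using $H_z\preceq\xi$, and $e^{-u}\le1-u+u^2/2$ on $(0,1)$, we get

$$
\mathbb EG(H_z)\le\mathbb EG(\xi)\le2-\tfrac14+\tfrac1{27}+\tfrac2e<\Gamma:=2.523.
$$

By (11), $\mathbb E\|d_z(\cdot,S_z(\boldsymbol\varepsilon))-f_z\|^2\le\frac\Gamma2f_z(t_0)^2$. Minkowski's inequality, now applied to the integral over $z$, gives

$$
\int_0^{t_0}\operatorname{Var}D_{\boldsymbol\varepsilon}(t)\,\frac{dt}t\le\mathbb E\|D_{\boldsymbol\varepsilon}-\bar f\|^2\le\frac\Gamma2\,\bar f(t_0)^2\qquad\text{for all }t_0>0. \tag{13}
$$

**Step 4: Summation.** Let $v(t)=\mu\beta M\bar f(t)$. By (12) and Bernoulli's inequality, $P_b\le(1+v)^{-m_b/(\beta M)}$. Using (9) and $\sum_bm_b^2\le\beta M^2$, we obtain

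$$
\prod_bP_b-\prod_bQ_b\le\sum_b(P_b-Q_b)\prod_{b'\ne b}P_{b'}\le\frac{\beta M^2}2\,(1+v)^{1-1/\beta}\operatorname{Var}D_{\boldsymbol\varepsilon}.
$$

The factor $(1+v)^{1-1/\beta}$ is nonnegative and nonincreasing in $t$. By (13), its integral can only grow if the measure $\operatorname{Var}D_{\boldsymbol\varepsilon}\,dt/t$ is replaced with $\Gamma\bar f\,d\bar f$. Thus (10) is at most

$$
\frac{\Gamma}{2\mu^2\beta}\int_0^\infty v(1+v)^{1-1/\beta}\,dv=\frac{\Gamma}{2\mu^2}\cdot\frac{\beta}{(1-2\beta)(1-3\beta)}\le\frac{3.16\,\beta}{0.56}<6\beta.\qquad∎
$$

## C Toy Example Details

**Theorem C.1.** *The following holds in model (5).*

1. *For all $\delta$ and all $K\ge0$, $\mathcal B^{\rm ind}_{M,K}\to\log p(x)$ as $M\to\infty$.*
2. *Let $K\ge1$ and $\epsilon>0$. For all sufficiently small $\delta$, we have $\mathcal B^{\rm sh}_{M,K}\le\log p(x)-c_K+\epsilon$ for every $M$, and $\liminf_M\mathcal B^{\rm sh}_{M,K}\ge\log p(x)-c_K$.*
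3. *Let $N\ge K\ge1$. For all sufficiently small $\delta$, the inequality in part 2 of Theorem 2 holds for every $M$ and every assignment.*

*Proof.* Let $\psi_{1:N}$ be i.i.d. uniform, and consider a term of (1) that uses the samples indexed by a $K$-element set $I$. Its conditional mean given $\psi_{1:N}$ is $p(x)Y_I$, where

$$
Y_I=n\int_0^1\!\!\int_0^2q(z)\,\frac{q(z\mid\psi_0)}{q(z\mid\psi_0)+\sum_{k\in I}q(z\mid\psi_k)}\,dz\,d\psi_0\in(0,n].
$$

By symmetry, $\mathbb EY_I=1$.

Since $q(z)\le2$, the $n$ peaks have total $q$-mass at most $2n\delta$. Outside them the fraction equals $\delta^{\psi_0}/(\delta^{\psi_0}+\sum_{k\in I}\delta^{\psi_k})$. For almost every $\psi_0$ this tends to $\mathbf 1\{\psi_0<\min_{k\in I}\psi_k\}$. Bounded convergence gives

$$
Y_I\longrightarrow n\min_{k\in I}\psi_k\qquad(\delta\to0). \tag{14}
$$

**Part 1.** We have $\delta^2/2\le q(z\mid\psi)\le1/\delta$. Without reuse, the terms of (1) are therefore i.i.d. with mean $p(x)$ and bounded away from $0$ and $\infty$. The law of large numbers and bounded convergence give the claim.

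**Part 2.** Conditional Jensen's inequality gives $\mathcal B^{\rm sh}_{M,K}\le\log p(x)+\mathbb E\log Y_I$ for every $M$. Since $Y_I\le n$, the reverse Fatou lemma and (14) give

$$
\limsup_{\delta\to0}\mathbb E\log Y_I\le\mathbb E\log(nV)=-c_K.
$$

The bound on the lower limit follows from part 1 and Theorem A.1.

**Part 3.** Let $I_1,\dots,I_M$ be the assigned sets, and put $Y=\frac1M\sum_mY_{I_m}$. As before, $\mathcal B\le\log p(x)+\mathbb E\log Y$.

The variables $\chi_i=-\log(1-\psi_i)$ are standard exponentials. For $t>0$, let $\tilde{\mathbb P}$ be the law under which they are i.i.d. with hazard rate $1+t$ on $[0,1/n]$ and $1$ afterwards. Its log likelihood ratio is

$$
\Lambda=\sum_{i=1}^N\big[\log(1+t)\,\mathbf 1\{\chi_i\le1/n\}-t\min(\chi_i,1/n)\big],
$$

and

$$
-\mathbb E\Lambda=N(1-e^{-1/n})\,(t-\log(1+t))\le\frac{Nt^2}{2n}.
$$

Jensen's inequality and exchangeability give

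$$
\mathbb E\log Y\le\log\mathbb E[Ye^\Lambda]-\mathbb E\Lambda\le\log\tilde{\mathbb E}\,Y_{\{1,\dots,K\}}+\frac{Nt^2}{2n}. \tag{15}
$$

The right side depends neither on $M$ nor on the assignment. Put $b=\mu K/n$. By (14), bounded convergence and (8),

$$
\lim_{\delta\to0}\tilde{\mathbb E}\,Y_{\{1,\dots,K\}}=n\int_0^\infty e^{-u}e^{-K(u+t\min(u,1/n))}\,du=\mathbb E\,e^{-\frac{Kt}n\min(\xi,1)}\le\frac1{1+bt}.
$$

So the limit of the right side of (15) is at most $-bt+\frac12(b^2+N/n)t^2$. Choose $t=b/(b^2+N/n)$. Using $n\le2K$ and $N\ge K$, this value is

$$
-\frac1{2+2Nn/(\mu K)^2}\le-\frac{K}{(2+4/\mu^2)N}<-\frac K{13N}.
$$

The last inequality is strict, so the claim holds for all sufficiently small $\delta$. ∎
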